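# A logarithmic gain law for tracking piecewise regular motion-force profiles against stiff walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the feedback gain of a manipulator must grow with the contact stiffness $k$ when a time-varying motion-force profile is to be tracked. The walls are frictionless, lightly damped Kelvin–Voigt walls that are flat in the chosen coordinates. Profiles are measured by an event rate $\nu$, which is finite for splines with bounded degree and knot density and for persistent band-limited signals. For an exactly modeled, fully actuated manipulator, any number of stiff walls and bounded profiles, a standard tracking controller with bandwidth of order $\nu\ln k$ gives global exponential tracking. For one degree of freedom, the same order of bandwidth makes all solutions converge to each other under any command with event rate $\nu$, so the wall parameters are not needed. The order $\nu\ln k$ cannot be lowered by any causal feedback with bounded error gains. Criteria that ignore the waveform need order $\sqrt k$ at least. Finally, the logarithmic law is proved, in both directions, for the unreduced model of a manipulator with a compliant wrist.

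## 1 Introduction

In teleoperation, assembly and polishing, a robot repeatedly touches and leaves a stiff surface while the commanded motion and force keep changing. A controller that is stable in free motion and in contact can still lose track of the command through these transitions. The designer therefore needs to know how much feedback the transitions require.

Early analyses of contact transitions treat constant setpoints [2]. For rigid constraints, tracking has been obtained in a weak sense by inserting transition phases into the reference [3,4]. Reference spreading addresses motions near a trajectory with planned impacts [5].

Heck, Saccon, van de Wouw and Nijmeijer [1] consider time-varying profiles for one degree of freedom (1-DOF) and a compliant wall. They analyze the tracking error under worst-case switching. For a mass of 1 kg and a wall of $10^6$ N/m, their example uses a contact damping of 9000 Ns/m to meet the resulting condition. This leads them to propose a compliant wrist, which they study through a reduced model whose validity across transitions is supported by simulation.

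The closest mathematical results concern forced oscillators with a one-sided or slope-bounded spring [6–8] and convergent piecewise affine systems [9]. Their conditions use the forcing at most through its period. Applied to a stiff, lightly damped wall, they ask for damping of order $\sqrt k$.

The aim of this paper is to show that the cost of stiffness is only logarithmic once the waveform is taken into account. We count the *events* of a signal, such as zeros and spline knots. Each event amplifies errors by at most a fixed power of $k$, however many bounces occur, and errors decay exponentially between events. Under the assumptions of Section 2, the contributions are the following.

1. A bandwidth of order $\nu\ln k$ gives global exponential tracking for a nonlinear $n$-DOF manipulator with several walls and an exact model (Theorem 1).
2. For one DOF with real, comparable free-motion poles, that bandwidth gives global incremental stability, also when the command does not match the wall (Theorem 2).
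3. No causal feedback with bounded error gains achieves a smaller order on this class of profiles (Theorem 3).
4. With a compliant wrist of positive tip mass and fixed position feedback, the admissible event rate is of order $1/\ln k$, and not larger (Theorem 4).

To our knowledge these laws are new. They are statements about orders of growth, and the constants are not optimized.

Several ingredients are borrowed. The contact model and the encoding of force as a desired penetration are from [1], and the controller is that of Slotine and Li [10]. Lemma 2 is a time-varying Popov argument in the tradition of [11,12]. The event count is modeled on average dwell time [13]. The amplification used in Theorem 3 is a compliant form of the grazing instability [14]. Theorem 2 has a qualitative analogue in rigid impact theory, where analytic forcing restores uniqueness [15].

Section 2 presents the model and the controller, and Section 3 the stability analysis. Section 4 gives the lower bound. Section 5 treats the wrist, and Section 6 concludes.

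## 2 System modeling and controller design

Write $x^\pm=\max(\pm x,0)$. Consider

$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=u-\sum_{i=1}^m n_iF_i,\qquad q\in\mathbb R^n. \tag{1}$$

The penetration into wall $i$ is $x_i=n_i^Tq-d_i$, with $|n_i|=1$. The Kelvin–Voigt force is

$$F_i=k_ix_i^++b_i\tfrac{d}{dt}x_i^+ . \tag{2}$$

Although (2) jumps at touchdown, the dynamics are locally Lipschitz in the variables $q$ and $M\dot q+\sum n_ib_ix_i^+$. Solutions are understood in these variables.

**Assumption 1.** The matrix $M$ is smooth, bounded and uniformly positive definite. The matrix $C(q,v)$ is smooth, linear in $v$, and satisfies $\|C(q,v)\|\le c|v|$ and $\dot M=C+C^T$. The walls satisfy $0<k_i\le k$ and $0\le b_i\le k_i/\sqrt k$.

Undamped walls are allowed. A reference $q_d$ with locally Lipschitz velocity defines desired penetrations $x_{d,i}$ and, through (2), desired forces $F_{d,i}$. Negative values of $x_{d,i}$ prescribe a gap and positive values prescribe a force.

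With $e=q-q_d$, symmetric positive definite matrices $D,S$, and a bandwidth $\omega>0$, we apply

$$u=M(\ddot q_d-\omega\dot e)+C(\dot q_d-\omega e)+g+\sum_i n_iF_{d,i}-\omega D\dot e-\omega^2Se. \tag{3}$$

This law uses neither force measurements nor contact detection. With $\sigma=\dot e+\omega e$, the closed loop is

$$M\dot\sigma+C\sigma+\omega D\dot e+\omega^2Se+\sum_i n_i(F_i-F_{d,i})=0. \tag{4}$$

The next assumption is needed only when the inertia varies. For constant inertia we take $C=0$.

**Assumption 2.** All $k_i\ge\omega^2$, and there is a point $q_0$ with $x_i(q_0)<0$ for all $i$. The quantities $|q_d-q_0|$, $|\dot q_d|$, $|\ddot q_d|$, $k_ix_{d,i}^+$ and $|F_{d,i}|$ are bounded by $R$.

We write $X\lesssim Y$ for $X\le cY$, and $X\asymp Y$ if also $Y\lesssim X$. The generic constant $c$ may depend on the manipulator, the wall geometry, $D$, $S$, $q_0$ and $R$. It never depends on $k$, $k_i$, $b_i$, $\omega$, the particular signal or the solution.

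## 3 Stability analysis

We first define the quantity that replaces the worst-case switching sequence.

**Definition 1.** The *local time scale* $\ell(t)$ of a signal $r:\mathbb R\to\mathbb R$ is the supremum of all $h>0$ such that, on $(t-h,t+h)$, $r$ is $C^2$ and
$$h|\dot r|\le|r|,\qquad h^2|\ddot r|\le|r|.$$
It is zero if no such $h$ exists. The *event count* on a compact interval $I$ is
$$N(r;I)=\sup_{h>0}\ \frac{|\{t\in I:\ell(t)<h\}|}{h}.$$
The signal has *event rate at most $\nu$* if $N(r;I)\le N_0+\nu|I|$ for some $N_0$ and all $I$.

The function $\ell$ is 1-Lipschitz, or identically infinite. On an interval where $\ell>0$, the signal has a strict sign or vanishes identically. Consequently, rescaling $r^+$ and $r^-$ separately leaves $N$ unchanged. In particular, it does not matter whether contact is described by penetration or by elastic force. The count is also invariant under a change of time unit.

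Appendix A shows that a spline has a bounded number of events per coefficient, and that a persistent signal of bandwidth $\Omega$ has event rate $\lesssim\Omega$.

The following lemma turns three local estimates into a global one.

**Lemma 1.** *Let $\kappa\ge2$ and $L\ge1$. Let $\ell\ge0$ be 1-Lipschitz (or infinite) on $I=[t_0,t_1]$, with $|\{\ell<h\}|\le Nh$ for all $h>0$. Suppose that $Z\ge0$ satisfies, on every $J=[t',t'']\subset I$,*

1. *$Z(t'')\le\kappa^c\exp(c\kappa|J|)\,Z(t')$;*
2. *$Z(t'')\le\kappa^c\exp\big(c\int_J(1+1/\ell)\big)Z(t')$ if $\ell\ge L/\kappa$ on $J$;*
3. *$Z(t'')\le\kappa^c\exp(-c_0|J|)\,Z(t')$ if $\ell\ge L$ on $J$.*

*Then $Z(t_1)\le\kappa^{c'(1+N)}\exp(-c_0|I|)Z(t_0)$, where $c'$ depends only on $c,c_0,L$.*

**Proof:** For $h>0$, consider the components of $\{\ell>h\}$ on which $\ell$ exceeds $2h$. Unless such a component is all of $I$, it has an endpoint where $\ell=h$. It then contains an interval of length $h$ on which $\ell<2h$. So there are at most $1+2N$ such components, and $\ell\le2h$ outside them.

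Cut $I$ at their endpoints, for $h=L/\kappa$ and for $h=L$. This gives $\lesssim1+N$ intervals. On each of them, $\ell\le2L/\kappa$, or $L/\kappa\le\ell\le2L$, or $\ell\ge L$.

Intervals of the first kind have total length at most $3LN/\kappa$. Those of the second kind have total length at most $3LN$, and the integral of $1/\ell$ over them is at most
$$3LN+\int_1^\kappa|\{\ell<1/s\}|\,ds\le3LN+N\ln\kappa .$$
Apply estimates 1, 2 and 3 to the three kinds, respectively, and multiply. ∎

The next lemma is a dissipation inequality for one wall. It holds through any number of impacts, and its constants do not involve the stiffness.

**Lemma 2.** *Let $x=x_d+e$ be scalar, where $x$ and $x_d$ have Lipschitz derivatives and $x_d$ has a strict sign or vanishes identically. Let $\lambda(t)>0$ be Lipschitz and $0<\theta\le1/4$. Suppose that*
$$|\dot x_d|\le\theta\lambda|x_d|,\quad|\ddot x_d|\le\lambda^2|x_d|,\quad|\dot\lambda|\le\lambda^2,\quad 0\le16b\lambda\le k,\quad b^2\le k .$$
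*Put $\Delta=x^+-x_d^+$ and $\Pi=k\Psi+G$, where*
$$\Psi=\int_0^e\big((x_d+s)^+-x_d^+\big)ds,\qquad G=bx^+\big(\lambda x_d^-+\tfrac d{dt}x_d^-\big).$$
*Then $0\le\Pi\le2ke^2$ and, almost everywhere,*
$$\dot\Pi\le(k\Delta+b\dot\Delta)(\dot e+\lambda e)-\tfrac14\lambda\Pi+\theta\lambda(\dot e+\lambda e)^2. \tag{5}$$

**Proof:** We have $\Delta^2\le\Delta e\le e^2$ and $0\le\Psi\le\Delta e$. If $x$ and $x_d$ have opposite signs, then $|xx_d|\le\Delta e$. Hence $0\le G\le k\Delta e/8$ and $\Pi\le2k\Delta e$.

The derivative $\partial\Psi/\partial x_d$ equals $|x|$ when the signs are opposite and zero when they agree. Therefore
$$k\dot\Psi\le k\Delta\dot e+\theta\lambda k\Delta e=k\Delta(\dot e+\lambda e)-(1-\theta)\lambda k\Delta e .$$
It remains to bound $X=\dot G-b\dot\Delta(\dot e+\lambda e)$. There are four cases.

- If $x_d\ge0$ and $x>0$, then $X=-b\dot e(\dot e+\lambda e)\le b\lambda^2e^2/4\le\lambda k\Delta e/64$.
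- If $x_d\ge0$ and $x\le0$, then $X=b\dot x_d(\dot e+\lambda e)\le\theta\lambda\big(k\Delta^2/4+(\dot e+\lambda e)^2\big)$.
- If $x_d<0$ and $x\le0$, then $X=0$.
- If $x_d<0$ and $x>0$, then
$$X=-b\dot x(\dot x+\lambda x)-bx(\dot\lambda x_d+\lambda\dot x_d+\ddot x_d)\le3b\lambda^2\Delta e .$$

In every case $X\le\frac3{16}\lambda k\Delta e+\theta\lambda(\dot e+\lambda e)^2$. Since $1-\theta-\frac3{16}\ge\frac12$, inequality (5) follows. ∎

Let $z=(\omega e,\dot e)$ and $\kappa=\sqrt k/\omega$.

**Theorem 1.** *Let Assumption 1 hold. If $M$ is not constant, let Assumption 2 hold as well. There are constants $c_1,c_2,\kappa_0,\omega_0>0$ with the following property. If $\kappa\ge\kappa_0$, and $\omega\ge\omega_0$ in the case of nonconstant $M$, then every solution of (4) satisfies*
$$|z(t)|\le\kappa^{c_1(1+N)}\exp\big(-c_2\omega(t-t_0)\big)|z(t_0)|,\qquad N=\sum_iN(x_{d,i};[t_0,t]). \tag{6}$$
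*In particular, if the event rates of the $x_{d,i}$ sum to at most $\nu$ and*
$$\omega\ge(2c_1/c_2)\,\nu\ln\kappa, \tag{7}$$
*then $z=0$ is globally uniformly exponentially stable, with rate $c_2\omega/2$.*

**Proof:** Rescale time so that $\omega=1$. Then $k_i\le\kappa^2$ and $b_i\le k_i/\kappa$, so $b_i^2\le k_i$. Let $\ell$ be the minimum of the local time scales of the $x_{d,i}$. Fix $\theta\le1/4$ so small that
$$m\theta|\dot e+e|^2\le\tfrac12(\dot e^TD\dot e+e^TSe)\quad\text{for all }e,\dot e.$$
Put $L=16/\theta$ and assume $\kappa\ge L$.

*Step 1: a Lyapunov function.* For $1\le\lambda\le\kappa/16$, let $\sigma_\lambda=\dot e+\lambda e$ and
$$V=\tfrac12\sigma_\lambda^TM\sigma_\lambda+\tfrac12e^T(S+D)e+\tfrac12(\lambda-1)^2|e|^2+\sum_i\Pi_i ,$$
with $\Pi_i$ from Lemma 2. Where that lemma applies, $|\dot e|^2+\lambda^2|e|^2\lesssim V\lesssim\kappa^2|z|^2$.

On an interval with $\ell\ge L$, take $\lambda=1$. For later use, allow a force $w$ on the right side of (4). From $\dot M=C+C^T$ and (5),
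$$\dot V\le-\dot e^TD\dot e-e^TSe-\tfrac14\sum_i\Pi_i+m\theta|\sigma|^2+\sigma^Tw\le-2c_0V+\sigma^Tw \tag{8}$$
for some $c_0>0$. With $w=0$, this is estimate 3 of Lemma 1 for $Z=|z|$.

*Step 2: growth estimates when $\|C\|\lesssim1$.* On an interval with $\ell\ge L/\kappa$, take $\lambda=1/(\theta\min(1,\ell))$. Then $\lambda\le\kappa/16$ and $|\dot\lambda|\le\lambda^2$, and Lemma 2 applies. Equation (4) becomes
$$M\dot\sigma_\lambda+C\sigma_\lambda+\sum_in_i(F_i-F_{d,i})=M\big(\dot\lambda e+(\lambda-1)\dot e\big)+(\lambda-1)Ce-D\dot e-Se .$$
The right side has norm $\lesssim\lambda\sqrt V$. The contact terms in $\dot V$ cancel by (5), so $\dot V\lesssim\lambda V$. This is estimate 2.

On an arbitrary interval, put $\pi=M\sigma+\sum n_ib_i\Delta_i$. Then
$$\dot\pi=C^T\sigma-D\dot e-Se-\sum_in_ik_i\Delta_i,\qquad|\Delta_i|\le|e|.$$
Thus $\kappa|e|+|\pi|$ grows at rate $\lesssim\kappa$. It lies between constant multiples of $|z|$ and $\kappa|z|$, which gives estimate 1.

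Lemma 1 now proves (6) on any interval where $\|C\|\lesssim1$. This settles the case of constant $M$.

*Step 3: a velocity bound.* Compare $q$ with the retracted reference $\tilde q=q_d-\phi$, where $\phi=\varepsilon(q_d-q_0)$ and $\varepsilon\in(0,1)$ is fixed below.

In the rescaled time, $x_{d,i}^+\le R/\omega^2$, $|\dot q_d|\le R/\omega$ and $|\ddot q_d|\le R/\omega^2$, where $\omega$ denotes the original bandwidth. Given $\varepsilon$, choose $\omega_0\ge1$ large. Then $x_i(\tilde q)\le\varepsilon x_i(q_0)/2<0$, and Lemma 2 applies to $\tilde q$ with $\lambda=1$ at all times.

The error $q-\tilde q$ satisfies (4) with zero desired forces and right side
$$w=M(\ddot\phi+\dot\phi)+C(\dot\phi+\phi)+D\dot\phi+S\phi+\sum_in_iF_{d,i}.$$
Let $\tilde V$ be the corresponding function $V$. Then $|w|\lesssim1+\varepsilon\tilde V^{1/2}$, with a constant independent of $\varepsilon$. For small $\varepsilon$, (8) gives $\frac d{dt}\tilde V\le-c_0\tilde V+c$. In particular, solutions exist for all future time.

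The formula for $\Pi_i$ gives
$$\tilde V(t_0)\lesssim1+|z(t_0)|^2+\sum_ik_i\big(x_i^+(t_0)\big)^2\lesssim1+\kappa^2|z(t_0)|^2 .$$
Consequently
$$|z(t)|\lesssim1+\kappa|z(t_0)|\exp\big(-c_0(t-t_0)/2\big).$$
As long as the last term exceeds one, this already implies (6) with $c_2=c_0/2$. From the first time at which it is at most one, we have $|\dot q|\lesssim1$. Step 2 applies from that time on, and the two bounds combine to (6). ∎

Theorem 1 can be read as follows. For a fixed event rate and large $k$, a bandwidth proportional to $\ln k$ is enough, from every initial state.

The elastic force error is at most $k_i|e|$, so it decays exponentially. The viscous force error is at most $b_i|\dot e|$, except at times when $|x_{d,i}|\le|e|$. At those times the jump in (2) may occur in only one of $F_i$ and $F_{d,i}$.

Theorem 1 needs a reference that is consistent with the walls. If the stiffness or position of a wall is unknown, the relevant question is whether all solutions approach one common response. Consider the 1-DOF manipulator of [1] under the law
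$$F_c=u_d(t)-k_px-k_d\dot x-k_fF_e,$$
with any feedforward $u_d$. After division by the mass, the closed loop is

$$\ddot x+B_1\dot x+K_1x+Kx^++B\tfrac d{dt}x^+=p(t). \tag{9}$$

Here $K$ and $B$ are the wall stiffness and damping, multiplied by $1+k_f$ and divided by the mass. An error in the wall position adds a constant to the command $p$.

**Theorem 2.** *There are absolute constants $c_3,\kappa_0$ with the following property. Suppose that $s^2+B_1s+K_1$ has real roots in $[-2\omega,-\omega]$, that $0\le B\le\sqrt K$, and that $\kappa=\sqrt K/\omega\ge\kappa_0$. Let $p$ be measurable and locally bounded. For any two solutions $x,\bar x$ of (9), the vector $z=(\omega(x-\bar x),\dot x-\dot{\bar x})$ satisfies*
$$|z(t)|\le\kappa^{c_3(1+N(p;[t_0,t]))}\exp\big(-\omega(t-t_0)/2\big)|z(t_0)|. \tag{10}$$
*If $p$ has event rate at most $\nu$ and $\omega\ge4c_3\nu\ln\kappa$, all solutions converge to each other with rate $\omega/4$. If $p$ is also periodic, they converge to a unique periodic solution.*

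The proof is in Appendix B. Lemma 2 does not suffice here, because both solutions may bounce at a rate of order $\sqrt K$ while $p$ is slow. Estimate (10) shows that these bounces together cost only a power of $K$.

## 4 Necessary gain in a stiff environment

We now show that the logarithm is not caused by the choice of controller. Consider a unit mass, $\ddot x=F_c-F_e$, and one wall with stiffness $k$ and damping $b\le\sqrt k$. Let

$$F_c=\ddot x_d+F_d+v,\qquad|v|\le\omega^2|e|+\omega|\dot e|. \tag{11}$$

The feedback $v$ may be nonlinear, dynamic or switched, and may use contact information. We require only that it produces a solution for each reference, and that it is *causal*: the solution up to time $t$ depends on the reference only up to time $t$. Proportional force feedback with $k_f\ge0$ is covered by rescaling $k$ and $b$.

Fix a $C^2$ spline $\psi:\mathbb R\to[0,1]$ supported in $[0,1]$ and equal to one on $[1/3,2/3]$. Let it take the value $1/2$ at exactly two points, with $\psi'=0$ there. A *tap* of duration $\tau$ starting at $t_j$ is the motion
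$$x_d(t)=\rho\,\big(2\psi((t-t_j)/\tau)-1\big),\qquad t_j\le t\le t_j+\tau.$$
Between taps, the reference rests at $-\rho$.

**Theorem 3.** *There are absolute constants $c_4,\kappa_0$ with the following property. Let $\kappa=\sqrt k/\omega\ge\kappa_0$, $F>0$ and $\rho=F/k$. For every causal controller (11) and every initial state other than $(-\rho,0)$, there is a spline reference, starting at rest at $-\rho$, with*
$$|\ddot x_d|+|F_d|\le c_4F,\qquad N(x_d;I)\le c_4\big(1+\omega|I|/\ln\kappa\big)\ \text{ for all }I,$$
*for which $\limsup_{t\to\infty}k|e(t)|\ge F$.*

**Proof:** Rescale time so that $\omega=1$. Take $\tau=1/(10\kappa)$ and $T=\frac14\ln\kappa$.

Initially, and after each tap, let the reference rest for a time $T$. Start the next tap at the first instant of the following unit interval at which $|\dot e|\le64|e|$. If there is no such instant, start it at the end of that interval. By causality, this defines one reference together with its solution. The stated bounds follow from the shape of a tap and Lemma 3 in Appendix A.

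With $\pi=\dot e+b\Delta$, the error obeys
$$\dot e=\pi-b\Delta,\qquad\dot\pi=v-\kappa^2\Delta .$$
The right sides are bounded by a multiple of $|e|+|\pi|$, so the error never vanishes.

Suppose that $|e|<\rho$ for all large $t$. Then $\Delta=0$ between taps, and $|e|+|\dot e|$ decays there at rate at most 2.

Every late tap starts with $|\dot e|\le64|e|$. Otherwise $|e|<|\dot e|/64$, and hence $|\ddot e|\le2|\dot e|$, on a unit interval starting at some $t'$. The change of $e$ over that interval would be at least $\exp(-2)|\dot e(t')|$ and at most $(1+\exp 2)|\dot e(t')|/64$. This is impossible.

Let $e_0\ne0$ be the error at the start of a late tap, and assume $\kappa\ge64$. The quantity $\kappa|e|+|\pi|$ starts at no more than $2\kappa|e_0|$ and grows at rate at most $3\kappa$. It therefore stays below $3\kappa|e_0|$ during the tap. It also bounds $|\dot e|$, so $|e-e_0|\le|e_0|/2$ and $\int|v|\lesssim|e_0|$.

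Throughout the tap, $\Delta$ is zero or has the sign of $e_0$. On the middle third, $\Delta=e$. At the end of the tap we thus have
$$|\dot e|=|\pi|\ge(\kappa/60-c)|e_0| .$$
So for large $\kappa$, a tap multiplies $|e|+|\dot e|$ by at least a constant times $\kappa$. The next rest divides it by at most $\exp(2T+2)=\exp(2)\sqrt\kappa$. The error at the start of the taps therefore grows geometrically, which contradicts $|e|<\rho$. ∎

Thus, if $\omega\le\nu\ln\kappa/c_4$, some profile of event rate at most $\nu$ is not tracked. The elastic force associated with the position error then keeps reaching the level of the desired peak force. This matches (7) up to a constant factor. Applied to a linear feedback, it also shows that the order in Theorem 2 is optimal, since the command $p$ is then a spline with the same knot density.

If the event rate is unrestricted, Theorem 3 forces $\omega>\sqrt k/\kappa_0$. No test based on worst-case switching can therefore certify a bandwidth of smaller order than $\sqrt k$.

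## 5 Compliant manipulator

### 5.1 Stability of the unreduced model

The manipulator with a compliant wrist proposed in [1] is

$$M\ddot x+b\dot x=F_c-F_t,\qquad M_t\ddot x_t=F_t-F_e,\qquad F_t=k_t(x-x_t)+b_t(\dot x-\dot x_t). \tag{12}$$

The wall acts on the tip $x_t$, with stiffness $k_e$ and damping $0\le b_e\le\sqrt{k_e}$. A *reference motion* is a solution $(x_d,x_{t,d})$ of (12) for some locally bounded input $F_{c,d}$. We apply feedback to the arm only:
$$F_c=F_{c,d}+k_p(x_d-x)+k_d(\dot x_d-\dot x).$$

**Theorem 4.** *Fix $M,M_t,k_t,b_t,k_p,k_d>0$ and $b\ge0$. There are $c_5,c_6>0$ such that, for all sufficiently large $k_e$:*

1. *every reference motion whose tip position has event rate at most $c_5/\ln k_e$ is globally uniformly exponentially stable;*
2. *some periodic reference motion whose tip position has event rate at most $c_6/\ln k_e$ is unstable.*

**Proof:** The error $e\in\mathbb R^2$ satisfies
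$$\mathcal M\ddot e+\mathcal D\dot e+\mathcal Se+n_1(F_e-F_d)=0,$$
where $n_1=(0,1)^T$, $\mathcal M=\operatorname{diag}(M,M_t)$ and
$$\mathcal D=\begin{bmatrix}b+k_d+b_t&-b_t\\-b_t&b_t\end{bmatrix},\qquad\mathcal S=\begin{bmatrix}k_p+k_t&-k_t\\-k_t&k_t\end{bmatrix}.$$
Both matrices are positive definite. Fix $\omega>0$ such that $\mathcal D-\omega\mathcal M$ is positive definite. The error equation is then (4) with $D=\mathcal D/\omega-\mathcal M$ and $S=\mathcal S/\omega^2$. Theorem 1 proves part 1.

For part 2, put $\kappa=\sqrt{k_e}$. Let $x_{t,d}$ consist of taps of duration $\gamma/\kappa$, separated by rests of duration $T$. By the choice of $\psi$, both $\ddot x_{t,d}$ and $F_d$ are Lipschitz. The tip equation in (12) is a stable first-order equation for $x_d$. It has a periodic solution with Lipschitz velocity, so we obtain a reference motion.

Let $\chi$ be the indicator of $x_{t,d}>0$. Since $x_{t,d}\ne0$ almost everywhere, the period map is differentiable at zero error. In the variables $e$ and $\pi=\mathcal M\dot e+n_1b_e\Delta$, the linearization is
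$$\mathcal M\dot e=\pi-\chi b_en_1n_1^Te,\qquad\dot\pi=-\mathcal D\dot e-\mathcal Se-\chi\kappa^2n_1n_1^Te .$$

Use the variables $(e,\pi/\kappa)$ and the time $\kappa t$. The coefficients are then bounded, and the terms with $\mathcal D,\mathcal S$ are $O(1/\kappa)$. Without those terms, a solution starting from $(e_0,0)$ has $n_1^Te=\eta(t)\,n_1^Te_0$. For a small fixed $\gamma$, we have $\eta\ge1/2$ during the tap.

Hence, in the variables $(e,\pi)$, the transition matrix of a tap has lower left block $-\kappa a\,n_1n_1^T+O(1)$, with $a\ge\gamma/6$. Its other blocks are $O(1)$. The free transition matrix is bounded uniformly in $T$. The monodromy matrix therefore has trace
$$-\kappa a\,y(T)+O(1),$$
where $y$ is the free response of the tip position to an impulse at the tip.

The function $y$ is a nonzero solution of a fixed linear differential equation with constant coefficients, since $\dot y(0)=1/M_t$. Thus $\max_{[T_0,T_0+1]}|y|\gtrsim\exp(-cT_0)$ for all $T_0\ge0$. Take $T_0=(\ln\kappa)/(2c)$. For some $T\in[T_0,T_0+1]$, the trace has modulus $\gtrsim\sqrt\kappa$.

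For large $\kappa$, the monodromy matrix thus has an eigenvalue outside the unit disc, and the motion is unstable. Lemma 3 gives the bound on its event rate. ∎

### 5.2 Discussion

In the reduced model of [1], the perceived stiffness tends to $k_t$ as $k_e\to\infty$. That model suggests that one wrist can handle all profiles and all walls. Theorem 4 shows that, with position feedback and a tip of positive mass, this is not so. The wrist changes the constants, but the logarithmic law remains. Its separate benefit of reducing impact forces is not affected.

The results have limits. The upper bounds allow a transient that is polynomial in $k$, so they do not pass to a rigid wall. The lower bounds use short taps. They establish sharpness for the class of signals with a given event rate, not for its band-limited subclass. Theorem 3 does not cover controllers with preview of the reference. Incremental stability is proved for one DOF only.

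## 6 Conclusion

For flat, frictionless, lightly damped Kelvin–Voigt walls, each event of a motion-force profile amplifies errors by at most a fixed power of the stiffness. Under the stated modeling assumptions, a bandwidth of order $\nu\ln k$ therefore gives global exponential tracking with several degrees of freedom and several walls. For one degree of freedom, it also gives a unique steady response when the wall is unknown. Causal feedback with bounded error gains cannot improve this order. The much larger damping demanded by worst-case switching is needed only for profiles whose events occur almost as fast as the contact oscillation.

## Appendix A. Event counts of desired trajectories

**Lemma 3.** *The following bounds hold with absolute constants.*

1. *If $r$ is piecewise polynomial, then $N(r;I)\lesssim\sum(1+\deg)$, where the sum runs over the pieces that meet $I$.*
2. *Let $r$ be real and bounded, with spectrum in $[-\Omega,\Omega]$. If $r(t_*)\ne0$ for some $t_*$ within distance $1/\Omega$ of $I$, then*
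$$N(r;I)\lesssim1+\Omega|I|+\ln\big(\|r\|_\infty/|r(t_*)|\big).$$

**Proof:** Let $P$ be a nonzero real polynomial of degree $d$, with zeros $\zeta_j$. We use the classical weak-type inequality $|\{t\in\mathbb R:|\dot P/P|>s\}|\lesssim d/s$ [16, Section 5.6].

Given $h$, remove from the line:

- the points within $2h$ of some $\operatorname{Re}\zeta_j$;
- the remaining points where $\sum_j|t-\zeta_j|^{-2}>1/(16h^2)$;
- the points where $|\dot P/P|>1/(4h)$.

The second set has measure at most $16dh$ by Chebyshev's inequality. So the total removed measure is $\lesssim dh$. Within distance $h$ of any remaining point,
$$|(\ln|P|)''|\le\frac1{4h^2},\qquad|(\ln|P|)'|\le\frac1{2h}. \tag{13}$$
Thus $\ell\ge h$ at that point. Removing also the points within $h$ of a knot proves part 1.

For part 2, put $\varrho=|I|+1/\Omega$ and $H=\Omega\varrho+\ln(\|r\|_\infty/|r(t_*)|)$. The signal extends to an entire function with $|r(\zeta)|\le\|r\|_\infty\exp(\Omega|\operatorname{Im}\zeta|)$. All discs below are centered at $t_*$.

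By Jensen's formula, $r$ has $d\lesssim H$ zeros in the disc of radius $4\varrho$. Write $r=PG$, where $P$ is the monic polynomial with these zeros. On the circle of radius $8\varrho$ we have $|P|\ge|P(t_*)|$. Hence $|G|\le\exp(8H)|G(t_*)|$ inside that circle.

The Borel–Carathéodory and Cauchy inequalities give $|(\ln G)'|\lesssim H/\varrho$ and $|(\ln G)''|\lesssim H/\varrho^2$ on the disc of radius $2\varrho$. If $h$ is at most a small multiple of $\varrho/H$, these bounds are below $1/(8h)$ and $1/(8h^2)$. Together with (13), they give $\ell\ge h$ on $I$ outside a set of measure $\lesssim Hh$. For larger $h$, use $|I|/h\lesssim H$. ∎

Call a bounded band-limited signal *persistent* if its maximum modulus on intervals of length $1/\Omega$ is bounded away from zero. It then has event rate $\lesssim\Omega$. Without persistence, the same bound holds on $[t_0,t]$ with $N_0$ depending on $t_0$.

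A single such signal $r$ can command both motion and force, through $x_{d,i}=(r^+)^2/k_i-(r^-)^2$. The desired acceleration and force are then bounded uniformly for $k_i\ge1$. Definition 1 gives $N(x_{d,i};I)\le2N(r;I)$.

## Appendix B. Proof of Theorem 2

Rescale time so that $\omega=1$. Then $K=\kappa^2$, $1\le K_1\le4$ and $2\le B_1\le4$. Put $K_2=K_1+K$ and $B_2=B_1+B$. All constants in this appendix are absolute.

### B.1 The variational equation

Let $y=\dot x+B_1x+Bx^+$, let $\xi=(x,y)$, and let $\chi$ be the indicator of $x>0$. Equation (9) is the globally Lipschitz system
$$\dot\xi=A\xi+(0,p),\qquad A=\begin{bmatrix}-B_1-\chi B&1\\-K_1-\chi K&0\end{bmatrix}.$$
Changing between $(x,\dot x)$ and $\xi$ affects distances by a factor $\lesssim\kappa$.

At almost every time at which $x=0$, we have $\xi=0$. Two distinct solutions are never at the origin simultaneously. So all but countably many solutions have $x\ne0$ almost everywhere. At their initial states the flow is differentiable, with variational equation $\dot\delta=A\delta$.

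By integration along segments of initial states, it suffices to verify Lemma 1 for $Z=|\delta|$, with $c_0=1/2$ and $\ell$ the local time scale of $p$.

Estimate 1 holds because $\kappa|\delta_1|+|\delta_2|$ grows at rate $\lesssim\kappa$. On an interval with constant $\chi$, the transition matrix has norm $\lesssim\kappa\exp(-t/2)$. For $\chi=1$, this is because the eigenvalues have real part at most $-1$ and imaginary parts of order $\kappa$.

In estimates 2 and 3, either $p\le0$ or $p>0$ throughout $J$. Suppose $p\le0$. The free impulse response is nonnegative, so a solution with $x=0$ and $\dot x\le0$ stays in $x\le0$ afterwards. There are thus at most two switches, and both estimates follow. From now on, $p>0$.

### B.2 Energy and an adapted norm

Define $a=\dot p/p$, $f=p/K_2$, $\mu=|x|+f$ and
$$V(x)=\int_f^x(K_1s+Ks^+-p)\,ds,\qquad E=\tfrac12\dot x^2+V,\qquad H=E+pf .$$
Explicitly, $V=K_2(x-f)^2/2$ for $x\ge0$, and $V=pf/2+p|x|+K_1x^2/2$ for $x\le0$. Thus $E<pf/2$ implies contact. These formulas also give

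$$|\dot x|+|x|+|y|+\kappa f+\kappa x^++|V'|/\kappa\lesssim\sqrt H\lesssim|\dot x|+\kappa\mu,\qquad\mu(|V'|+p)\lesssim H . \tag{14}$$

Since $\dot E=(\operatorname{tr}A)\dot x^2-\dot p(x-f)$, we have

$$2\operatorname{tr}A-c|a|\le\dot H/H\le c|a|. \tag{15}$$

Fix a small $\varepsilon>0$, take $L\ge1/\varepsilon$ and $\kappa\ge L$, and suppose $\ell\ge L/\kappa$ on $J$. Divide $J$ into steps $[t_j,t_j+h]$ with $h=\varepsilon\min(1,\ell(t_j))$, truncating the last one. There are $\lesssim1+\int_J(1+1/\ell)$ steps, and consecutive values of $h$ are comparable. On a step,
$$1/\kappa\le h\le\varepsilon,\qquad|a|\le2\varepsilon/h,\qquad|\dot a|\le1/h^2 .$$
By (15), $H$ at most doubles during a step. It at most halves during any part of the step without contact. The constants in the one-step estimates below do not depend on $\varepsilon$.

Write $[\cdot,\cdot]$ for the determinant. Put
$$U=\dot\xi-a\xi,\qquad W=[U,\delta].$$
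Differentiation gives $\dot U=AU-\dot a\xi$, and therefore

$$\dot W=(\operatorname{tr}A)W-\dot a[\xi,\delta]. \tag{16}$$

So $U$ almost solves the variational equation, with an error that does not involve the stiffness. Define
$$v=\sqrt H+|x|/h,\qquad Q(\delta)=v|\delta_1|+\mu|\delta_2|,\qquad\|\delta\|=\frac{|W|+Q(\delta)/h}{v}.$$
From (14) and $\dot y=-V'$,

$$\mu\lesssim hv,\quad|U_1|\lesssim v,\quad|U_2|\lesssim\kappa v,\quad\mu|U_2|\lesssim v^2,\quad|[\xi,\delta]|\lesssim Q(\delta). \tag{17}$$

It follows that $\|\delta\|\lesssim\kappa|\delta|$. Conversely, $|\delta_1|\le h\|\delta\|$ and $\mu|\delta_2|\le hv\|\delta\|$. Moreover,
$$|\dot x||\delta_2|\le|W|+|U_2||\delta_1|+|a|\mu|\delta_2|\lesssim\kappa v\|\delta\| .$$
Since $v\lesssim|\dot x|+\kappa\mu$, we obtain $|\delta|\lesssim\kappa\|\delta\|$.

Estimate 2 therefore follows if $\|\delta\|$ grows by at most a constant factor in each step.

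### B.3 One step

*Case 1: far from the wall.* Suppose $x(t_j)\le-4h\sqrt{H(t_j)}$. Since $|\dot x|\le2\sqrt{H(t_j)}$, the position changes by at most $|x(t_j)|/2$ during the step.

So there is no contact, and $v\asymp|x|/h\asymp\mu/h$. By (17), $\|\delta\|\asymp|\delta_1|/h+|\delta_2|$. The free variational equation increases this by at most a constant factor in time $h$.

*Case 2: persistent contact.* Suppose $E\le pf/8$ at some time in the step. By (15), $E\le pf/4$ for the rest of the step, if $\varepsilon$ is small. Contact persists, with $\mu\asymp f$ and $v\asymp\kappa f$.

Hence $Q(\delta)\asymp f(\kappa|\delta_1|+|\delta_2|)$. This grows by at most a constant factor, because $K_2\delta_1^2+\delta_2^2$ is nonincreasing in contact. By (16) and (17), $|W|$ increases by at most $c\sup Q(\delta)/h$. The claim follows for the rest of the step.

*Case 3: bouncing.* It remains to treat $x(t_j)>-4h\sqrt{H(t_j)}$, up to the first time at which $E\le pf/8$. During this period $H\le9E$.

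We also have $|x|\lesssim h\sqrt H$. In contact, this follows from (14). In flight, it follows by integrating $\dot x$ from the start of the flight or of the step. Thus $v\asymp\sqrt H$.

Let $Y=\xi-f\,(1,B_2)$ be the displacement from the frozen contact equilibrium. Then $|Y_1|\le\mu$, $|Y_2|\lesssim v$ and
$$\dot Y=AY+\zeta,\qquad\zeta=(1-\chi)f\,(B,K)-af\,(1,B_2).$$
Since $[\xi,Y]=f(\dot x+Bx^-)$, (14) gives

$$|[\xi,Y]|\lesssim H/\kappa,\qquad|[\zeta,Y]|\lesssim H . \tag{18}$$

Put $\Sigma=(x-f)V'$. We have $V\le\Sigma\lesssim H$ and $\Sigma\ge K(x^+-f)^2$. Direct calculation gives
$$\Gamma:=[U,Y]=\dot x^2+\Sigma+B\dot x(x^+-f)+B_1\dot x(x-f)-a[\xi,Y].$$
The third term has modulus at most $(\dot x^2+\Sigma)/2$, because $B^2\le K$. The last two terms are $O(\varepsilon H)$. Hence $\Gamma\asymp H$ for small $\varepsilon$.

We may therefore write $\delta=sU+rY$. The coordinates $s$ and $r$ describe a time shift and a change of amplitude. They satisfy $r=W/\Gamma$ and $s=[\delta,Y]/\Gamma$. By (17),
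$$H|s|\lesssim Q(\delta)\lesssim H|s|+h|W| .$$
Consequently
$$\|\delta\|\asymp X:=|W|/\sqrt H+\sqrt H\,|s|/h .$$

Substituting $\delta=sU+rY$ into $\dot\delta=A\delta$ cancels every term that contains $A$:
$$\dot sU+\dot rY=\dot as\,\xi-r\zeta .$$
Take the determinant with $Y$. By (18) and $\kappa h\ge1$,
$$|\dot s|\lesssim|s|/h+|W|/H .$$
With the upper bound in (15), this gives $\frac d{dt}\big(\sqrt H|s|/h\big)\lesssim X/h$. With the lower bound in (15), equation (16) gives
$$\frac d{dt}\frac{|W|}{\sqrt H}\le\Big(\operatorname{tr}A-\frac{\dot H}{2H}\Big)\frac{|W|}{\sqrt H}+\frac{cQ(\delta)}{h^2\sqrt H}\lesssim\frac Xh .$$
So $X$ grows by at most a constant factor during the step. This proves estimate 2.

### B.4 Decay between events

Now let $\ell\ge L$ on $J$, so that $|a|\le1/L$. Since $p>0$, the zeros of $x$ are isolated.

If $J$ contains no complete flight, there are at most two switches, and estimate 3 holds. Otherwise, let $(t',t'')$ be the first complete flight. At most two switches precede $t''$.

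Write the free poles as $-\alpha,-\beta$. During the flight, $(\frac d{dt}+\alpha)(\dot x+\beta x)=p$, and $\dot x(t')\le0$. For $L\ge2$, it follows that
$$0\le\dot x(t'')\le\int_{t'}^{t''}\exp\big(-(t''-t)\big)p(t)\,dt\le2p(t'').$$
Thus $E/(pf)\lesssim\kappa^2$ at $t''$, whatever the initial state was.

Let $\tilde E=E+(x-f)\dot x/4$. Since $V\ge(x-f)^2/2$, we have $\frac34E\le\tilde E\le\frac54E$. The assumptions give
$$\operatorname{tr}A\le-2,\qquad(\operatorname{tr}A)^2\le6(K_1+\chi K),\qquad\Sigma\ge(K_1+\chi K)(x-f)^2 .$$
Therefore
$$\frac d{dt}\big((x-f)\dot x\big)=\dot x^2-\Sigma+(\operatorname{tr}A)(x-f)\dot x-af\dot x\le4\dot x^2-\tfrac12\Sigma+c|a|H,$$
and $\frac d{dt}\tilde E\le-E/8+c|a|H$.

For $L$ large, $G=\tilde E/(pf)$ thus satisfies $\dot G\le-G/20+1/200$. After a time $\lesssim\ln\kappa$ from $t''$, we have $G<3/8$ on the rest of $J$. Then $E<pf/2$, and contact persists.

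So $J$ consists of at most four intervals with constant $\chi$ and one interval of length $\lesssim\ln\kappa$. On the latter, estimate 2 bounds the growth by a fixed power of $\kappa$. The missing decay factor on that interval is also a fixed power of $\kappa$. This proves estimate 3, and Lemma 1 yields (10).

If $p$ is periodic and $\omega\ge4c_3\nu\ln\kappa$, then (10) makes a power of the period map a contraction. Its fixed point is the unique periodic solution. ∎
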